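\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\hs}{\mathcal{H}}
\newcommand{\rls}{\mathbb{R}}
\newcommand{\expe}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lam}{\lambda}
\newcommand{\di}{\,\mathrm{d}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title[Convergence of the stochastic PPA]{An elementary convergence proof for the stochastic proximal point algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ba\v{c}\'ak proved that in a locally compact Hadamard space the stochastic proximal point algorithm converges almost surely to a minimizer of a convex integral functional. We give a short proof of this theorem, under the same assumptions, which needs neither the Robbins--Siegmund theorem nor any other result on martingales. Using the inequality $2r\le m+r^2/m$, we bound the expected diameter of a tail of the trajectory in terms of the expected distance from its first point to the set of minimizers. The iterates are then seen directly to form a Cauchy sequence. The same bound gives convergence in mean, uniformly over the tail, and an explicit rate for least squares.
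\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the minimization of a functional
\begin{equation}\label{eq:form}
F(x):=\int_S f(x,\xi)\di\mu(\xi),\qquad x\in\hs,
\end{equation}
where $(\hs,d)$ is a locally compact Hadamard space, for instance a Euclidean space, and $(S,\mu)$ is a probability space. The integrand $f\colon\hs\times S\to(-\infty,\infty]$ is convex and lower semicontinuous in the first variable and measurable in the second, and $F$ takes values in $(-\infty,\infty]$. For $\lam>0$, the resolvent of $f(\cdot,\xi)$ in the sense of J.~Jost \cite{jost} and U.~Mayer \cite{mayer} is
\[
J_\lam^\xi x:=\argmin_{y\in\hs}\Big[f(y,\xi)+\frac1{2\lam}d(x,y)^2\Big].
\]
The \emph{stochastic proximal point algorithm} (PPA) composes randomly chosen resolvents.

\begin{alg}
Given a point $x_0\in\hs$, step sizes $\lam_i>0$, and independent samples $\xi_1,\xi_2,\dots\colon\Omega\to S$ from $\mu$, put
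\begin{equation}\label{eq:sppa}
x_i:=J_{\lam_i}^{\xi_i}x_{i-1},\qquad i\ge1.
\end{equation}
\end{alg}

M.~Ba\v{c}\'ak \cite[Theorem 3.1]{bacak} showed that, under a Lipschitz-like growth condition, $(x_i)$ converges almost surely to a point of the set $M$ of minimizers of $F$. We derive his theorem from the estimate
\begin{equation}\label{eq:intro}
\expe\sup_{i,j\ge n}d(x_i,x_j)\le 4\,\expe\,d(x_n,M)+C\Big(\sum_{i>n}\lam_i^2\Big)^{1/2},
\end{equation}
where $C$ does not depend on $n$. The left-hand side is nonincreasing in $n$. It is therefore enough to make the numbers $\expe\,d(x_n,M)$ small along a subsequence, and this takes only a few lines.

Let us compare this with earlier arguments. The proof in \cite{bacak} follows the pattern of D.~Bertsekas \cite{bertsekas}; see also \cite{mm}. It invokes the Robbins--Siegmund theorem \cite{rs}, and through it Doob's supermartingale convergence theorem, to show that $d(x_i,z)$ converges almost surely for each $z\in M$. As the exceptional set depends on $z$, it then passes to a countable dense subset of $M$ and returns to all of $M$ by approximation. Finally it finds a minimizing cluster point on almost every trajectory. P.~Combettes and J.-C.~Pesquet \cite{cp} gave this scheme an abstract form in Hilbert spaces, and N.~Pischke \cite{busemann} did so in Hadamard spaces. It also underlies Pischke's weak convergence theorem without local compactness \cite{weak}, which we do not reprove. None of these stages occurs below. From probability theory we need only Tonelli's theorem and monotone convergence; there are no conditional expectations or stopping times.

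The work closest to ours is that of N.~Pischke and T.~Powell \cite{pp}, which builds on the deterministic theory of U.~Kohlenbach, G.~L\'opez-Acedo and A.~Nicolae \cite{kln}. They obtain rates of convergence for the stochastic PPA and other methods under the regularity hypothesis that $\expe\,d(x,M)$ is small whenever $\expe F(x)-\min F$ is small. Their proofs combine a martingale argument with measurable selection. We share with them the idea, classical for Fej\'er monotone sequences, of comparing all iterates after time $n$ with one minimizer close to $x_n$. Our Step~2 verifies a regularity property of their type by a standard compactness argument; compare \cite{kln} and \cite[Section~3.2]{pp}.

What replaces martingale theory is the choice of Lyapunov function. Instead of the square $r^2$ of the distance to a minimizer, we follow $m+r^2/m$, where $m$ is the running maximum of $r$. Functions of this shape are familiar from Burkholder's method and from pathwise proofs of martingale inequalities \cite{abpst,zk}, and \eqref{eq:intro} is an inequality of Lenglart's type \cite{lenglart} with exponent $1/2$. We claim no novelty for these ingredients separately. Our contribution is to combine them into a direct proof of the whole theorem.

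\section{Preliminaries}

A \emph{Hadamard space} is a complete geodesic metric space $(\hs,d)$ in which
\begin{equation}\label{eq:cat}
d(x,\gamma(t))^2\le(1-t)\,d(x,\gamma(0))^2+t\,d(x,\gamma(1))^2-t(1-t)\,d(\gamma(0),\gamma(1))^2
\end{equation}
for all $x\in\hs$, all constant speed geodesics $\gamma\colon[0,1]\to\hs$ and all $t\in[0,1]$. Convexity of sets and functions is understood along geodesics. We use two textbook facts.
\begin{itemize}
\item Closed bounded subsets of a locally compact Hadamard space are compact (the Hopf--Rinow theorem, \cite[Proposition I.3.7]{bh}).
\item If $M\subset\hs$ is nonempty, closed and convex, then each $x\in\hs$ has a unique nearest point $P_Mx\in M$, and $P_M$ is $1$-Lipschitz \cite[Proposition II.2.4]{bh}.
\end{itemize}

The following lemma describes one proximal step. Its proof is the usual one for the resolvent inequality, followed by completing a square as in the Euclidean analysis of H.~Asi and J.~Duchi \cite{ad}.

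\begin{lem}\label{lem:step}
Let $h\colon\hs\to\rls$ be convex, and let $x\in\hs$ and $\ell\ge0$ satisfy $h(x)-h(y)\le\ell\,d(x,y)$ for all $y\in\hs$. If $\lam>0$ and $x^+$ minimizes $\varphi:=2\lam h+d(x,\cdot)^2$, then
\[
d(x^+,z)^2+2\lam\,[h(x)-h(z)]\le d(x,z)^2+\lam^2\ell^2,\qquad z\in\hs.
\]
\end{lem}

\begin{proof}
Along the geodesic $\gamma$ from $x^+$ to $z$, convexity and \eqref{eq:cat} give
\[
\varphi(x^+)\le\varphi(\gamma(t))\le(1-t)\varphi(x^+)+t\varphi(z)-t(1-t)\,d(x^+,z)^2.
\]
Subtract $\varphi(x^+)$, divide by $t$ and let $t\to0$ to get $d(x^+,z)^2+\varphi(x^+)\le\varphi(z)$. It remains to note that
\[
\varphi(x^+)\ge2\lam h(x)-2\lam\ell\,d(x,x^+)+d(x,x^+)^2\ge2\lam h(x)-\lam^2\ell^2.\qedhere
\]
\end{proof}

Independence will be used only as follows. If $Y$ is a measurable function of $\xi_1,\dots,\xi_{i-1}$ and $g\ge0$ is jointly measurable, then Tonelli's theorem gives
\begin{equation}\label{eq:tonelli}
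\expe\,g(Y,\xi_i)=\expe\int_S g(Y,\xi)\di\mu(\xi).
\end{equation}

\section{Main convergence theorem}

Apart from its last sentence, which is an addition, the following statement is \cite[Theorem 3.1]{bacak}.

\begin{thm}[Convergence of the stochastic PPA]\label{thm:conv}
Let $\hs$ be a locally compact Hadamard space, and suppose that
\begin{enumerate}
\item[(i)] the set $M$ of minimizers of the functional \eqref{eq:form} is nonempty,
\item[(ii)] for some $p\in\hs$ and some $L\colon S\to(0,\infty)$ in $L^2(\mu)$,
\[
f(x,\xi)-f(y,\xi)\le L(\xi)\,[1+d(x,p)]\,d(x,y),\qquad x,y\in\hs,\ \xi\in S,
\]
\item[(iii)] $\sum_i\lam_i=\infty$ and $\sum_i\lam_i^2<\infty$.
\end{enumerate}
Then the sequence \eqref{eq:sppa} converges almost surely to a random variable $x_\infty\colon\Omega\to M$. Moreover, $\expe\sup_{i\ge n}d(x_i,x_\infty)\to0$ as $n\to\infty$.
\end{thm}

We first spell out two points that are implicit in \cite{bacak}. As usual, neither $F$ nor any $f(\cdot,\xi)$ is identically $\infty$. By (ii) these functions are then finite and continuous, each $f(x,\cdot)$ is integrable, and the convex set $M$ is closed. Next, $J_\lam^\xi x$ is jointly measurable in $(x,\xi)$, so that $x_i$ is a measurable function of $\xi_1,\dots,\xi_i$. Indeed, $J_\lam^\xi x$ lies in a given compact set exactly when $2\lam f(\cdot,\xi)+d(x,\cdot)^2$ has the same infimum over that set as over $\hs$, and by continuity both infima can be taken over fixed countable sets.

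\begin{proof}
Subtracting a constant from $f$, we may assume $\min F=0$. Fix $q\in M$ and put
\[
w(x):=1+d(x,q)^2,\qquad c:=2\,[1+d(p,q)]^2\int_SL^2\di\mu.
\]
Apply Lemma \ref{lem:step} with $h=f(\cdot,\xi)$ and $\ell=L(\xi)[1+d(x,p)]$, and integrate. Since $[1+d(x,p)]^2\le2[1+d(p,q)]^2w(x)$, we obtain
\begin{equation}\label{eq:step}
\int_S d(J_\lam^\xi x,z)^2\di\mu(\xi)+2\lam F(x)\le d(x,z)^2+c\lam^2w(x),\qquad x\in\hs,\ z\in M.
\end{equation}

\smallskip
\emph{Step 1: the values of $F$.} By \eqref{eq:tonelli} and \eqref{eq:step} with $z=q$,
\[
\expe\,w(x_i)+2\lam_i\,\expe F(x_{i-1})\le(1+c\lam_i^2)\,\expe\,w(x_{i-1}).
\]
Iterating, and using $F\ge0$, we get for every $n\ge0$
\[
\expe\,w(x_n)+2\sum_{i=1}^n\lam_i\,\expe F(x_{i-1})\le A:=w(x_0)\prod_{i=1}^\infty(1+c\lam_i^2)<\infty.
\]
Thus $\expe\,w(x_n)\le A$, and $\liminf_n\expe F(x_n)=0$ because $\sum_i\lam_i=\infty$.

\smallskip
\emph{Step 2: the distance to $M$.} Let $\eps>0$. The closed set $K:=\{x: d(x,M)\ge\eps w(x)\}$ is disjoint from $M$. Its points satisfy $\eps\,d(x,q)^2\le d(x,M)\le d(x,q)$, hence $d(x,M)\le d(x,q)\le1/\eps$. So $K$ is compact, and $F\ge\eta$ on $K$ for some $\eta>0$. Treating $x\notin K$ and $x\in K$ separately, we see that
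\[
d(x,M)\le\eps\,w(x)+\frac{F(x)}{\eps\eta},\qquad x\in\hs.
\]
Step 1 now gives $\liminf_n\expe\,d(x_n,M)\le\eps A$. As $\eps$ was arbitrary,
\begin{equation}\label{eq:liminf}
\liminf_{n\to\infty}\expe\,d(x_n,M)=0.
\end{equation}

\smallskip
\emph{Step 3: the diameter of a tail.} Fix $n$, and let $z:=P_Mx_n$ and $\delta_n:=\big(cA\sum_{i>n}\lam_i^2\big)^{1/2}>0$. For $i\ge n$ define
\[
r_i:=d(x_i,z),\qquad m_i:=\max\{\delta_n,r_n,\dots,r_i\},\qquad u_i:=m_i+\frac{r_i^2}{m_i}.
\]
For $i>n$ we have
\[
u_i\le m_{i-1}+\frac{r_i^2}{m_{i-1}}.
\]
Indeed, if $r_i\le m_{i-1}$ this is an equality. Otherwise $u_i=2r_i$, and it is the inequality of arithmetic and geometric means. Now $x_{i-1}$, $z$ and $m_{i-1}$ are measurable functions of $\xi_1,\dots,\xi_{i-1}$, so \eqref{eq:tonelli} and \eqref{eq:step} yield
\[
\expe\,u_i\le\expe\Big[m_{i-1}+\frac{r_{i-1}^2+c\lam_i^2w(x_{i-1})}{m_{i-1}}\Big]\le\expe\,u_{i-1}+\frac{cA\lam_i^2}{\delta_n}.
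\]
The error terms add up to $\delta_n$, and $u_n\le2m_n\le2d(x_n,M)+2\delta_n$. Hence
\[
\expe\,m_i\le\expe\,u_i\le2\,\expe\,d(x_n,M)+3\delta_n,\qquad i\ge n.
\]
The diameter $D_n:=\sup_{i,j\ge n}d(x_i,x_j)$ is at most $2\sup_im_i$, so by monotone convergence
\begin{equation}\label{eq:diam}
\expe D_n\le4\,\expe\,d(x_n,M)+6\delta_n.
\end{equation}

\smallskip
The sequence $(D_n)$ is nonincreasing and $\delta_n\to0$. Therefore \eqref{eq:liminf} and \eqref{eq:diam} force $D_n\to0$ in mean and almost surely. Thus $(x_i)$ is almost surely Cauchy, and its limit $x_\infty$ is a random variable with $\sup_{i\ge n}d(x_i,x_\infty)\le D_n$. Finally, $\expe\,d(x_\infty,M)\le\expe D_n+\expe\,d(x_n,M)$ for all $n$, so $x_\infty\in M$ almost surely by \eqref{eq:liminf}. On the exceptional null set we put $x_\infty:=q$.
\end{proof}

\section{Applications}

We close with two examples. The first explains why some control of whole trajectories, such as Step~3, is needed in any proof. The second uses \eqref{eq:diam} to obtain a rate for one of the problems treated in \cite{bacak}.

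\begin{exa}[Random series]
Take $\hs=S=\rls$ and $f(x,\xi):=\xi x$, where $\mu$ has mean zero and finite variance. Then $F=0$, condition (ii) holds with $L(\xi):=1+|\xi|$, and
\[
x_n=x_0-\sum_{i=1}^n\lam_i\xi_i.
\]
So Theorem \ref{thm:conv} contains the Khintchine--Kolmogorov theorem on the almost sure convergence of the series $\sum_i\lam_i\xi_i$. Here $M=\rls$, and \eqref{eq:diam} plays the part of Kolmogorov's maximal inequality.
\end{exa}

\begin{exa}[Least squares]
Let $\xi=(a,b)\in\rls^k\times\rls$ and $f(x,\xi):=\frac12(\langle a,x\rangle-b)^2$ for $x\in\rls^k$. Suppose that $b$, $\|a\|^2$ and $b\|a\|$ are square integrable and that the matrix $Q:=\expe\,aa^\top$ is nonzero; it may be singular. Condition (ii) holds with $p=0$ and $L:=1+\|a\|^2+|b|\,\|a\|$. Since $F$ is a nonnegative quadratic polynomial with Hessian $Q$, the set $M$ is a translate of $\ker Q$, and
\begin{equation}\label{eq:growth}
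F(x)-\min F\ge\alpha\,d(x,M)^2,
\end{equation}
where $2\alpha$ is the least positive eigenvalue of $Q$.

Choose $\lam_i:=1/(\alpha(i+1))$, and write $v_i:=\expe\,d(x_i,M)^2$ and $B:=cA/\alpha^2$, with $c$ and $A$ as in the proof above. Taking $z=P_Mx$ in \eqref{eq:step} gives
\[
v_i\le\frac{i-1}{i+1}\,v_{i-1}+\frac{B}{(i+1)^2},
\]
and so $i(i+1)v_i\le(i-1)i\,v_{i-1}+B$. Hence $v_n\le B/(n+1)$ for $n\ge1$. Also $\delta_n^2\le B/(n+1)$, and \eqref{eq:diam} yields
\[
\expe\sup_{i\ge n}d(x_i,x_\infty)\le10\sqrt{\frac{B}{n+1}},\qquad n\ge1.
\]
The same computation applies to every functional in Theorem \ref{thm:conv} that satisfies \eqref{eq:growth} with some $\alpha>0$. Related rates under general regularity conditions can be found in \cite{pp}.
\end{exa}

\begin{thebibliography}{99}

\bibitem{abpst} B.~Acciaio, M.~Beiglb\"ock, F.~Penkner, W.~Schachermayer, and J.~Temme, \emph{A trajectorial interpretation of Doob's martingale inequalities}, Ann. Appl. Probab., 23 (2013), pp.~1494--1505.

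\bibitem{ad} H.~Asi and J.~C. Duchi, \emph{Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity}, SIAM J. Optim., 29 (2019), pp.~2257--2290.

\bibitem{mm} M.~Ba\v{c}\'ak, \emph{Computing medians and means in Hadamard spaces}, SIAM J. Optim., 24 (2014), pp.~1542--1566.

\bibitem{bacak} M.~Ba\v{c}\'ak, \emph{A variational approach to stochastic minimization of convex functionals}, arXiv:1605.03289, 2016.

\bibitem{bertsekas} D.~P. Bertsekas, \emph{Incremental proximal methods for large scale convex optimization}, Math. Program., 129 (2011), pp.~163--195.

\bibitem{bh} M.~R. Bridson and A.~Haefliger, \emph{Metric spaces of non-positive curvature}, Springer, Berlin, 1999.

\bibitem{cp} P.~L. Combettes and J.-C. Pesquet, \emph{Stochastic quasi-Fej\'er block-coordinate fixed point iterations with random sweeping}, SIAM J. Optim., 25 (2015), pp.~1221--1248.

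\bibitem{jost} J.~Jost, \emph{Convex functionals and generalized harmonic maps into spaces of nonpositive curvature}, Comment. Math. Helv., 70 (1995), pp.~659--673.

\bibitem{kln} U.~Kohlenbach, G.~L\'opez-Acedo, and A.~Nicolae, \emph{Moduli of regularity and rates of convergence for Fej\'er monotone sequences}, Israel J. Math., 232 (2019), pp.~261--297.

\bibitem{lenglart} E.~Lenglart, \emph{Relation de domination entre deux processus}, Ann. Inst. H. Poincar\'e Sect. B, 13 (1977), pp.~171--179.

\bibitem{mayer} U.~F. Mayer, \emph{Gradient flows on nonpositively curved metric spaces and harmonic maps}, Comm. Anal. Geom., 6 (1998), pp.~199--253.

\bibitem{busemann} N.~Pischke, \emph{On Busemann subgradient methods for stochastic minimization in Hadamard spaces}, arXiv:2602.08127, 2026.

\bibitem{weak} N.~Pischke, \emph{Weak convergence of the stochastic proximal point method in metric spaces}, arXiv:2605.20805, 2026.

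\bibitem{pp} N.~Pischke and T.~Powell, \emph{Convergence guarantees for stochastic algorithms solving non-unique problems in metric spaces}, arXiv:2605.06129, 2026.

\bibitem{rs} H.~Robbins and D.~Siegmund, \emph{A convergence theorem for non negative almost supermartingales and some applications}, in Optimizing methods in statistics, Academic Press, New York, 1971, pp.~233--257.

\bibitem{zk} P.~Zorin-Kranich, \emph{Lecture notes on martingale inequalities}, arXiv:2404.17197, 2024.

\end{thebibliography}

\end{document}
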